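\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\DL}{\ensuremath{\mathcal{ALCF^P}(\mathcal{Z}_c)}}
\newcommand{\EXP}{\textsc{ExpTime}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\cut}{\mathrm{cut}}

\begin{document}

\title{\ALC\ with Integer Comparisons:\\ the ExpTime Upper Bound by Type Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

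\begin{abstract}
The description logic \DL\ extends \ALC\ with functional roles and with integer registers, which can be compared by $=$ and $<$ along role paths and tested for equality with constants. Labai, Ortiz and \v{S}imkus proved that its concept satisfiability problem with general TBoxes is in \EXP. The existing proofs analyze infinite constraint graphs and rely on the theory of automata on infinite trees. We give a short, self-contained proof that needs neither. We attach to each type a few numbers, called ranks, that bound how often an interval of register values can still shrink. We show that exponentially bounded ranks suffice, so that ordinary type elimination decides satisfiability. The proof covers the full logic, with constants coded in unary or in binary.
\end{abstract}

\section{Introduction}

Concrete domains let a description logic (DL) attach numbers to objects and compare them \cite{BH91}. Over the ordered rationals, a model can be built one element at a time, since there is always room for a new value between two old ones. Over the integers this fails. A TBox may demand more and more values between two fixed ones, although every finite set of its demands can be met.

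Carapelle and Turhan \cite{CT16} showed that reasoning with integer comparisons is nevertheless decidable. Labai, Ortiz and \v{S}imkus \cite{LOS20} then proved that concept satisfiability with general TBoxes in \DL\ is in \EXP, for constants coded in unary. They abstract a tree model into an infinite constraint graph and forbid a certain pair of infinite paths in it. Their main lemma says that this condition makes a \emph{regular} constraint graph embeddable into $\bZ$. The condition is checked by complementing a tree automaton, and Rabin's theorem supplies a regular tree.

In this paper we prove the same theorem by type elimination. A type records the concepts true at an element and the order of the register values visible from it. We also give each \emph{interval} of this order a natural number, its rank, subject to two rules: a proper subinterval has a smaller rank, and the rank of an interval does not grow when we pass to a successor. The proof has three steps.
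\begin{enumerate}
\item A model provides ranks: count the integers in each interval (Lemma~\ref{lem:complete}).
\item The ranks can be made exponentially bounded, by choosing lexicographically least ones and renumbering them (Lemma~\ref{lem:bound}).
\item Bounded ranks provide a model: give each interval a width exponential in its rank, and space new values evenly (Lemmas~\ref{lem:step} and~\ref{lem:sound}).
\end{enumerate}
We use no automata, no games, no regular trees and no characterization of the graphs that embed into $\bZ$. The upper bound depends on no result from the literature, and all proofs are given in full.

\paragraph{Related work}
The condition on infinite paths in \cite{LOS20} goes back to work of Demri and D'Souza on constraint LTL \cite{DD07}. Demri and Quaas \cite{DQ25} adapted the method to tree constraint automata and obtained a second proof of the theorem. They code constants in binary, so that aspect of our statement is not new. Their argument also passes through regular trees and Rabin automata, and it handles acceptance conditions that are needed for temporal logics but not here. The recent bound of Demri and Gu for $\mathcal{ALCO}$ over the integers \cite{DG26} is obtained by a reduction to \cite{DQ25}. Type elimination is due to Pratt \cite{Pratt79}. Borgwardt, De Bortoli and Koopmann \cite{BDK24} applied it to $\omega$-admissible concrete domains, a class that excludes $(\bZ,<)$.

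Several of our ingredients have precedents. Copying the registers of ancestors into each node is part of the normal form of \cite{LOS20}. Exibard, Filiot and Khalimov \cite{EFK21} realize constraint sequences over $\bN$ by keeping exponentially large gaps and inserting new values in the middle; Step~3 is a version of their idea. Our ranks resemble size-change arguments for termination \cite{LJB01}, and the bounded ranks and annotations of Kupferman and Vardi \cite{KV05} and of Schewe and Finkbeiner \cite{SF07}. In \cite{KV05} the bound on the ranks comes from Safra's determinization. We obtain ours directly, by combining a variant of latest appearance records \cite{GH82} with a choice of least representatives, as in signature arguments for the $\mu$-calculus \cite{SE89}. What we contribute is the ranking of intervals, which makes this direct argument possible and is also the invariant needed to build a model.

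\section{The description logic \texorpdfstring{\DL}{ALCF-P(Zc)}}

We use the logic of \cite{CT16,LOS20}. Fix countably infinite sets of concept names, role names and \emph{registers}. Some role names are designated as \emph{functional}.

\begin{definition}[Syntax]
A \emph{term} has the form $S^ix$, for a register $x$ and $i\geq 0$. A \emph{constraint} is a Boolean combination of atoms $S^ix=S^jy$, $S^ix<S^jy$ and $S^ix=q$ with $q\in\bZ$. \emph{Concepts} are given by
\[
D ::= A \mid \neg D \mid D\sqcap D \mid \exists r.D \mid \exists r_1\cdots r_n.\llbracket\Theta\rrbracket ,
\]
where $A$ is a concept name, $r,r_1,\dots,r_n$ are role names, $n\geq0$, and $\Theta$ is a constraint whose terms $S^ix$ all have $i\leq n$. A concept of the last form is a \emph{path constraint} of length $n$. A \emph{TBox} is a finite set of axioms $D\sqsubseteq E$ between concepts. As usual, $\top$, $\sqcup$ and $\forall$ are abbreviations.
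\end{definition}

\begin{definition}[Semantics]
An \emph{interpretation} $\cI$ has a non-empty domain, a subset $A^\cI$ for each concept name, a binary relation $r^\cI$ for each role name, and an integer $\beta(u,x)$ for each element $u$ and register $x$. If $r$ is functional, $r^\cI$ must be a partial function. The constructors $\neg$, $\sqcap$ and $\exists r$ have their standard meaning. An element $u_0$ satisfies $\exists r_1\cdots r_n.\llbracket\Theta\rrbracket$ if there are $u_1,\dots,u_n$ with $(u_{i-1},u_i)\in r_i^\cI$ for all $i$, such that $\Theta$ is true when each $S^ix$ is read as $\beta(u_i,x)$.

We call $\cI$ a \emph{model} of a TBox $\cT$ if $D^\cI\subseteq E^\cI$ for all its axioms $D\sqsubseteq E$. A concept is \emph{satisfiable w.r.t.}\ $\cT$ if it holds at some element of some model of $\cT$.
\end{definition}

\begin{example}\label{ex:squeeze}
The axiom
\[
\top\sqsubseteq\exists r.\llbracket S^0x<S^1x\ \wedge\ S^1x<S^1y\ \wedge\ S^0y=S^1y\rrbracket
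\]
makes $x$ increase forever below a fixed value of $y$. It has no model, although it would have one with rational registers.
\end{example}

\section{An elementary proof of the upper bound}

Throughout this section we fix a concept $\cC$ and a TBox $\cT$. Let $d$ be the greatest length of a path constraint in them, and let $c-1$ be the greatest absolute value of a constant in them. Both maxima are $0$ if there is nothing to maximize, so $c\geq1$.

\subsection{Local form}

We first arrange that each constraint is evaluated at one element, the last one on its path. Consider the set of \emph{variables}
\[
V=\{z\}\cup\{x^j\mid x\text{ is a register in $\cC$ or $\cT$},\ 0\leq j\leq d\},\qquad k=|V|.
\]
The variable $x^j$ will hold the value of $x$ at the $j$-th ancestor, and $z$ will hold $0$. Let $V^-$ be $V$ without the variables $x^d$. The \emph{shift} $\sigma:V^-\to V$ is given by $\sigma(z)=z$ and $\sigma(x^j)=x^{j+1}$.

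\begin{definition}[Window tree]
A \emph{window tree} is an interpretation whose role edges form a rooted tree, with one role name per edge, together with a map $a_u:V\to\bZ$ for each node $u$. We require that $a_u(z)=0$, that $a_u(x^0)=\beta(u,x)$, and that
\begin{equation}\label{eq:shift}
a_v(\sigma(w))=a_u(w)\qquad\text{for every child $v$ of $u$ and every $w\in V^-$.}
\end{equation}
\end{definition}

On window trees we allow a new kind of atomic concept. A \emph{test} $[\Theta]$, where $\Theta$ is a constraint with variables from $V$ in place of terms, holds at $u$ if $a_u$ satisfies $\Theta$. Let $\cC^*$ and $\cT^*$ result from $\cC$ and $\cT$ by replacing each $\exists r_1\cdots r_n.\llbracket\Theta\rrbracket$ with $\exists r_1.\cdots\exists r_n.[\Theta']$, where $\Theta'$ has $x^{n-i}$ in place of $S^ix$.

\begin{lemma}\label{lem:local}
$\cC$ is satisfiable w.r.t.\ $\cT$ iff some window tree is a model of $\cT^*$ and satisfies $\cC^*$ at its root.
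\end{lemma}

\begin{proof}
On a downward path $u_0,\dots,u_n$ of a window tree, with $n\leq d$, equation~\eqref{eq:shift} gives $a_{u_n}(x^{n-i})=\beta(u_i,x)$. So in window trees the replacement does not change the extension of any concept. This proves the ``if'' direction.

Conversely, let $e_0$ satisfy $\cC$ in a model $\cI$ of $\cT$. Unravel $\cI$ into the tree of all sequences $e_0r_1e_1\cdots r_ne_n$ with $(e_{i-1},e_i)\in r_i^\cI$. A sequence takes its concept names and register values from its last element, and its $r$-children are its extensions by a pair $re$. These children correspond bijectively to the $r$-successors of the last element. Hence functional roles stay functional, role paths from a sequence correspond to role paths from its last element, and by induction the two satisfy the same concepts. To obtain a window tree, let $a_u(z)=0$, and let $a_u(x^j)$ be the value of $x$ at the $j$-th ancestor of $u$, or $0$ if there is no such ancestor.
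\end{proof}

\subsection{Types and ranks}

Two numerical maps $a,b$ with the same domain \emph{have the same order} if $a(w)\leq a(w')\Leftrightarrow b(w)\leq b(w')$ for all $w,w'$. Put $\cut(q)=\max(-c,\min(c,q))$. For integer-valued maps, write $a\approx b$ if they have the same order and $\cut\circ a=\cut\circ b$.

Maps on $V$ related by $\approx$ satisfy the same tests of $\cC^*$ and $\cT^*$. Moreover, every $a:V\to\bZ$ is related by $\approx$ to a map with values between $-c-k$ and $c+k$: renumber the distinct values $\geq c$ as $c,c+1,\dots$, and treat the values $\leq-c$ symmetrically. Let $\sub$ be the set of subconcepts of $\cC^*$ and $\cT^*$.

\begin{definition}[Type]
A \emph{type} is a pair $t=(\Gamma,s)$, with $\Gamma\subseteq\sub$, $s:V\to\{-c-k,\dots,c+k\}$ and $s(z)=0$, such that for all concepts in $\sub$ of the forms shown:
\begin{itemize}
\item $\neg D\in\Gamma$ iff $D\notin\Gamma$, and $D\sqcap E\in\Gamma$ iff $D,E\in\Gamma$;
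\item $[\Theta]\in\Gamma$ iff $s$ satisfies $\Theta$;
\item if $D\in\Gamma$ and $D\sqsubseteq E$ is in $\cT^*$, then $E\in\Gamma$.
\end{itemize}
\end{definition}

Types alone cannot tell $\bZ$ from $\bQ$. For this we add ranks.

\begin{definition}[Ranked type]
An \emph{interval} of a type $t=(\Gamma,s)$ is a possibly empty set of the form $\{w\in V\mid q\leq s(w)\leq q'\}$. A \emph{ranked type} is a pair $(t,\mu)$, where $\mu$ maps the intervals of $t$ to $\bN$ and
\[
I\subsetneq J\quad\text{implies}\quad\mu(I)<\mu(J).
\]
\end{definition}

A non-empty interval is determined by a least and a greatest variable, so a type has at most $m=k^2+1$ intervals. For $I\subseteq V$ and a type $t'$, let
\[
f_{t'}(I)=\text{the smallest interval of $t'$ that contains }\sigma(I\cap V^-).
\]
This is what remains of $I$ after a step to an element of type $t'$. The map $f_{t'}$ is monotone with respect to inclusion.

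\begin{definition}[Certificate]
Let $t=(\Gamma,s)$ and $t'=(\Gamma',s')$. A ranked type $(t',\mu')$ is an \emph{$r$-successor} of a ranked type $(t,\mu)$ if
\begin{enumerate}
\item[(S1)] for every $\exists r.D\in\sub$, $D\in\Gamma'$ implies $\exists r.D\in\Gamma$, and the converse also holds if $r$ is functional;
\item[(S2)] $s'\circ\sigma\approx s|_{V^-}$;
\item[(S3)] $\mu'(f_{t'}(I))\leq\mu(I)$ for every interval $I$ of $t$.
\end{enumerate}
It is a \emph{witness} for $\exists r.D\in\Gamma$ if, in addition, $D\in\Gamma'$. A set $\cX$ of ranked types is \emph{closed} if every $((\Gamma,s),\mu)\in\cX$ has a witness in $\cX$ for every $\exists r.D\in\Gamma$. A \emph{certificate} is a closed set, possibly infinite, that has a member with $\cC^*\in\Gamma$.
\end{definition}

\begin{example}
The axiom of Example~\ref{ex:squeeze} becomes $\top\sqsubseteq\exists r.[x^1<x^0<y^0=y^1]$. Follow a chain of witnesses, and consider the interval from $x^0$ to $y^0$. Its image in the next type contains $x^1$ and $y^1$, so it properly contains the new interval from $x^0$ to $y^0$. The rank of this interval thus drops at every step, and there is no certificate.
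\end{example}

\begin{lemma}\label{lem:complete}
If $\cC$ is satisfiable w.r.t.\ $\cT$, then there is a certificate.
\end{lemma}

\begin{proof}
Take a window tree as in Lemma~\ref{lem:local}. For each node $u$, let $\Gamma_u$ be the set of concepts in $\sub$ true at $u$, and choose $s_u\approx a_u$ with values between $-c-k$ and $c+k$. Then $t_u=(\Gamma_u,s_u)$ is a type. Put
\[
\mu_u(\emptyset)=0,\qquad \mu_u(I)=\max a_u(I)-\min a_u(I)+1\quad\text{for }I\neq\emptyset .
\]
A variable outside a non-empty interval $I$ has a value outside $[\min a_u(I),\max a_u(I)]$, so $(t_u,\mu_u)$ is a ranked type.

If $v$ is an $r$-child of $u$, then $(t_v,\mu_v)$ is an $r$-successor of $(t_u,\mu_u)$. Indeed, (S1) follows from the semantics and (S2) from~\eqref{eq:shift}. For (S3), the values of $a_v$ on $\sigma(I\cap V^-)$ belong to $a_u(I)$, and passing to the smallest enclosing interval changes neither the least nor the greatest value. Hence the pairs $(t_u,\mu_u)$ form a certificate.
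\end{proof}

\subsection{Bounding the ranks}

There are at most $\tau=2^{|\sub|}(2c+2k+1)^k$ types. Put $N=\tau\cdot m!\cdot m$, and call a ranked type \emph{small} if all its ranks are at most $N$.

\begin{lemma}\label{lem:bound}
If there is a certificate, then there is one consisting of small ranked types.
\end{lemma}

\begin{proof}
Let $\cX$ be a certificate. We select boundedly many of its members and then renumber their ranks.

A \emph{state} is a pair $p=(t,L)$, where $t$ is a type occurring in $\cX$ and $L=(I_1,\dots,I_h)$ lists all intervals of $t$ without repetition. Among the $\mu$ with $(t,\mu)\in\cX$, let $\mu_p$ be the one for which $(\mu(I_1),\dots,\mu(I_h))$ is lexicographically least. It exists because the lexicographic order on $\bN^h$ is a well-order.

For each state $p=(t,L)$ and each concept $\exists r.D$ in $t$, choose a witness $(t',\nu)\in\cX$ for it, as a successor of $(t,\mu_p)$. Form a list $L'$ as follows: apply $f_{t'}$ to the entries of $L$, delete every entry that repeats an earlier one, and append the missing intervals of $t'$ in any order. Draw an \emph{edge} with label $\nu$ from $p$ to the state $(t',L')$.

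Now consider the directed graph whose vertices are the pairs $(p,I)$, where $p$ is a state and $I$ is an interval of its type. It has at most $N$ vertices, and we give it two kinds of arcs:
\begin{itemize}
\item a \emph{forward arc} $(p,I)\to(p',f_{t'}(I))$ for each edge from $p$ to $p'=(t',L')$;
\item a \emph{shrinking arc} $(p,J)\to(p,I)$ whenever $I\subsetneq J$.
\end{itemize}

\begin{claim}
No shrinking arc lies on a cycle.
\end{claim}

The claim implies the lemma. Let $\rho_p(I)\leq N$ be the number of vertices reachable from $(p,I)$, including $(p,I)$ itself. This number cannot grow along an arc, and by the claim it drops along every shrinking arc. So $(t,\rho_p)$ is a small ranked type for each state $p=(t,L)$, and the new ranks satisfy (S3) along every edge. The other requirements on witnesses do not mention ranks, and every type occurring in $\cX$ belongs to a state. Hence the pairs $(t,\rho_p)$ form a certificate.

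To prove the claim, suppose that $I\subsetneq J$ and that there is a path from $(p,I)$ to $(p,J)$. Its forward arcs follow a closed walk of edges through states $p=p_0,p_1,\dots,p_n=p$. Write $p_i=(t_i,L_i)$, $\mu_i=\mu_{p_i}$ and $f_i=f_{t_i}$, and let $\nu_i$ be the label of the $i$-th edge. Put $g=f_n\circ\dots\circ f_1$. The $f_i$ are monotone and shrinking arcs lead to subsets, so $J\subseteq g(I)$. In particular, $I\subsetneq g(I)$.

Choose an interval $K_0$ of $t_0$ that is maximal under inclusion subject to $K_0\subsetneq g(K_0)$, and let $J_0=g(K_0)$. Monotonicity gives $J_0\subseteq g(J_0)$, so maximality gives $g(J_0)=J_0$. Setting $K_i=f_i(K_{i-1})$ and $J_i=f_i(J_{i-1})$, we have
\begin{equation}\label{eq:merge}
K_0\subsetneq J_0\qquad\text{and}\qquad K_n=J_n=J_0 .
\end{equation}

By the construction of the lists, the position of $J_i$ in $L_i$ is at most that of $J_{i-1}$ in $L_{i-1}$, with equality only if no entry up to that position is deleted. Since $J_n=J_0$ and $L_n=L_0$, all these positions equal one number $\ell$. Therefore $f_i$ maps the first $\ell$ entries of $L_{i-1}$, in order, to the first $\ell$ entries of $L_i$.

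Let $\vec\mu_i,\vec\nu_i\in\bN^\ell$ list the values of $\mu_i$ and $\nu_i$ on the first $\ell$ entries of $L_i$. By (S3), $\vec\mu_{i-1}\geq\vec\nu_i$ in every component. By the choice of $\mu_i$, and because $(t_i,\nu_i)\in\cX$, we have $\vec\nu_i\geq\vec\mu_i$ lexicographically. So, in the lexicographic order,
\[
\vec\mu_0\geq\vec\nu_1\geq\vec\mu_1\geq\dots\geq\vec\nu_n\geq\vec\mu_n=\vec\mu_0 ,
\]
and all these vectors are equal. Their last components give $\mu_{i-1}(J_{i-1})=\nu_i(J_i)$ for all $i$. Now if $K_{i-1}\subsetneq J_{i-1}$, then $K_i\subseteq J_i$ and
\[
\nu_i(K_i)\leq\mu_{i-1}(K_{i-1})<\mu_{i-1}(J_{i-1})=\nu_i(J_i),
\]
so $K_i\subsetneq J_i$. By induction $K_n\subsetneq J_n$, which contradicts~\eqref{eq:merge}.
\end{proof}

\subsection{From ranks to integers}

To build a model, we first choose rational values, ignoring the constants. We round them and restore the constants at the end.

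\begin{definition}[Fitting]
Let $t=(\Gamma,s)$. A map $b:V\to\bQ$ \emph{fits} $(t,\mu)$ if it has the same order as $s$, and
\[
\max b(I)-\min b(I)\geq k^{\mu(I)}
\]
for every non-empty interval $I$ of $t$ on which $b$ is not constant.
\end{definition}

\begin{lemma}\label{lem:step}
Suppose that $b$ fits $(t,\mu)$ and that $(t',\mu')$ is a small $r$-successor of $(t,\mu)$. Then some $b'$ with $b'\circ\sigma=b|_{V^-}$ fits $(t',\mu')$.
\end{lemma}

\begin{proof}
Let $t'=(\Gamma',s')$. Put $b'(\sigma(w))=b(w)$ for $w\in V^-$, and call these values \emph{old}. There is at least one, as $z\in V^-$. A \emph{gap} is the segment between two consecutive old values. By (S2), the values assigned so far are ordered as $s'$ prescribes. Extend $b'$ to a map with the same order as $s'$, placing the new values as follows. Those inside a gap divide it into equal pieces, of which there are at most $k$. Those above or below all old values are placed outwards in steps of $k^N$.

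Let $I'$ be an interval of $t'$ whose least and greatest values under $b'$ are $\alpha<\gamma$. We must show that $\gamma-\alpha\geq k^{\mu'(I')}$. If $\alpha$ is below all old values, or $\gamma$ is above them, then $\gamma-\alpha\geq k^N$ and we are done.

Otherwise, let $\bar\alpha$ be the greatest old value $\leq\alpha$, and let $\bar\gamma$ be the least old value $\geq\gamma$. Consider the intervals $I=b^{-1}([\bar\alpha,\bar\gamma])$ of $t$ and $J'=b'^{-1}([\bar\alpha,\bar\gamma])$ of $t'$. Both endpoints are old, so $f_{t'}(I)=J'$. Since $b$ fits $(t,\mu)$, condition (S3) gives
\[
\bar\gamma-\bar\alpha\geq k^{\mu(I)}\geq k^{\mu'(J')}.
\]
If $I'=J'$, this is the required inequality. If not, then $I'\subsetneq J'$, so $\mu'(I')\leq\mu'(J')-1$. By the choice of $\bar\alpha$ and $\bar\gamma$, the segment $[\alpha,\gamma]$ meets every gap inside $[\bar\alpha,\bar\gamma]$ in more than a point. Its endpoints are values of $b'$, so it contains a whole piece of each such gap. Summing over these gaps,
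\[
\gamma-\alpha\geq(\bar\gamma-\bar\alpha)/k\geq k^{\mu'(J')-1}\geq k^{\mu'(I')}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sound}
If there is a certificate consisting of small ranked types, then $\cC$ is satisfiable w.r.t.\ $\cT$.
\end{lemma}

\begin{proof}
We build a tree from the root downwards, labeling each node $u$ with a member $((\Gamma_u,s_u),\mu_u)$ of the certificate. The root gets a member containing $\cC^*$. For each $\exists r.D\in\Gamma_u$, we give $u$ an $r$-child labeled with a witness. If $r$ is functional, we do so for only one such concept; by (S1), its witness also serves for all the others.

At the root $\varepsilon$, the map $b_\varepsilon=k^N\cdot s_\varepsilon$ fits the label. Lemma~\ref{lem:step} then provides a fitting map $b_u$ at every node, with $b_v\circ\sigma=b_u|_{V^-}$ for each child $v$ of $u$. In particular $b_u(z)=0$ everywhere. Define
\[
a_u(w)=
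\begin{cases}
\cut(s_u(w)) & \text{if } |\cut(s_u(w))|<c,\\
\cut(s_u(w))+\lfloor b_u(w)\rfloor & \text{otherwise.}
\end{cases}
\]
The integer $a_u(w)$ depends only on $\cut(s_u(w))$ and $b_u(w)$. Both numbers are passed on to $\sigma(w)$ at each child, the first by (S2). So \eqref{eq:shift} holds.

Distinct values of a fitting map are at least $1$ apart, so $\lfloor b_u\rfloor$ has the same order as $s_u$. Both vanish at $z$, so they also have the same signs. Thus $a_u$ agrees with $s_u$ where $|s_u|<c$, it sends the variables with $s_u\geq c$ above $c$ in the right order, and it sends those with $s_u\leq-c$ below $-c$ in the right order. Hence $a_u\approx s_u$.

Put $\beta(u,x)=a_u(x^0)$, give registers outside the input the value $0$, and let a concept name hold at $u$ iff it is in $\Gamma_u$. This defines a window tree. By induction on $D\in\sub$, the concept $D$ holds at $u$ iff $D\in\Gamma_u$. For tests this follows from $a_u\approx s_u$, and for $\neg$ and $\sqcap$ from the definition of types. For $\exists r.D$, one direction is the choice of children and the other is (S1). So the tree is a model of $\cT^*$ with $\cC^*$ true at the root, and Lemma~\ref{lem:local} applies.
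\end{proof}

\subsection{Deciding satisfiability}

It remains to search for a certificate among the small ranked types.

\begin{theorem}\label{thm:main}
Concept satisfiability w.r.t.\ general TBoxes in \DL\ is in \EXP, whether constants are coded in unary or in binary.
\end{theorem}

\begin{proof}
Start with the set of all small ranked types. As long as some member has no witness in the current set for one of its concepts $\exists r.D$, delete that member. Accept iff some remaining member contains $\cC^*$.

The final set is closed, and no member of a closed set of small ranked types is ever deleted. So the algorithm accepts iff there is a certificate consisting of small ranked types. By Lemmas~\ref{lem:complete}, \ref{lem:bound} and~\ref{lem:sound}, this holds iff $\cC$ is satisfiable w.r.t.\ $\cT$.

The numbers $|\sub|$, $k$, $m$ and $\log c$ are polynomially bounded in the input size, and hence so are $\log\tau$ and $\log N$. A small ranked type, which is a type with at most $m$ numbers $\leq N$, thus has a description of polynomial length. Being a small ranked type, and being a witness, can be checked in polynomial time. There are at most $\tau(N+1)^m$ small ranked types, which is singly exponential, and each round of deletion removes one of them. So the algorithm runs in exponential time.
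\end{proof}

Since \ALC\ with general TBoxes is \EXP-hard \cite{Schild91}, the problem is \EXP-complete.

\section{Variants of \texorpdfstring{\DL}{ALCF-P(Zc)}}

Two common variants reduce to Theorem~\ref{thm:main} in polynomial time.

\paragraph{Natural numbers}
To confine a register $x$ to $\bN$, take a fresh register $o$ and add the axiom $\top\sqsubseteq\exists\epsilon.\llbracket S^0o=0\wedge\neg(S^0x<S^0o)\rrbracket$, where $\epsilon$ is the empty role path.

\paragraph{Registers without a value}
Suppose that registers may be undefined, that constraints can test for this, and that comparisons involving an undefined register are false. Give each register $x$ a fresh companion $\hat x$, and read $S^i\hat x=0$ as saying that $S^ix$ is defined. Express the tests for undefinedness in this way, and conjoin to each comparison the definedness of its terms.

\section{Conclusions}

For \DL, the discreteness of the integers is captured by polynomially many extra bits per type, namely one rank for each interval of register values. With these bits, the \EXP\ bound of \cite{LOS20} follows from the same elimination algorithm as for plain \ALC. We have not treated dense domains with an integrality predicate, which are also discussed in \cite{LOS20}, or the acceptance conditions of \cite{DQ25}. It would be interesting to know whether ranked intervals simplify those results as well.

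\begin{thebibliography}{99}

\bibitem{BH91}
F.~Baader and P.~Hanschke.
A scheme for integrating concrete domains into concept languages.
In \emph{Proc.\ IJCAI}, 1991.

\bibitem{BDK24}
S.~Borgwardt, F.~De~Bortoli, and P.~Koopmann.
The precise complexity of reasoning in $\mathcal{ALC}$ with $\omega$-admissible concrete domains.
In \emph{Proc.\ DL}, 2024. arXiv:2405.19096.

\bibitem{CT16}
C.~Carapelle and A.-Y.~Turhan.
Description logics reasoning w.r.t.\ general TBoxes is decidable for concrete domains with the EHD-property.
In \emph{Proc.\ ECAI}, 2016.

\bibitem{DD07}
S.~Demri and D.~D'Souza.
An automata-theoretic approach to constraint LTL.
\emph{Information and Computation}, 205(3), 2007.

\bibitem{DG26}
S.~Demri and T.~Gu.
Robustness of constraint automata for description logics with concrete domains.
arXiv:2601.19644, 2026.

\bibitem{DQ25}
S.~Demri and K.~Quaas.
Constraint automata on infinite data trees: from CTL($\bZ$)/CTL$^*$($\bZ$) to decision procedures.
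\emph{Logical Methods in Computer Science}, 21(2), 2025.
The application to \DL\ is detailed in the 2023 report version, arXiv:2302.05327.

\bibitem{EFK21}
L.~Exibard, E.~Filiot, and A.~Khalimov.
Church synthesis on register automata over linearly ordered data domains.
In \emph{Proc.\ STACS}, 2021. arXiv:2004.12141.

\bibitem{GH82}
Y.~Gurevich and L.~Harrington.
Trees, automata, and games.
In \emph{Proc.\ STOC}, 1982.

\bibitem{KV05}
O.~Kupferman and M.~Y.~Vardi.
Safraless decision procedures.
In \emph{Proc.\ FOCS}, 2005.

\bibitem{LOS20}
N.~Labai, M.~Ortiz, and M.~\v{S}imkus.
An ExpTime upper bound for $\mathcal{ALC}$ with integers.
In \emph{Proc.\ KR}, 2020. Extended version: arXiv:2006.02078.

\bibitem{LJB01}
C.~S.~Lee, N.~D.~Jones, and A.~M.~Ben-Amram.
The size-change principle for program termination.
In \emph{Proc.\ POPL}, 2001.

\bibitem{Pratt79}
V.~R.~Pratt.
Models of program logics.
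In \emph{Proc.\ FOCS}, 1979.

\bibitem{SF07}
S.~Schewe and B.~Finkbeiner.
Bounded synthesis.
In \emph{Proc.\ ATVA}, 2007.

\bibitem{Schild91}
K.~Schild.
A correspondence theory for terminological logics: preliminary report.
In \emph{Proc.\ IJCAI}, 1991.

\bibitem{SE89}
R.~S.~Streett and E.~A.~Emerson.
An automata theoretic decision procedure for the propositional mu-calculus.
\emph{Information and Computation}, 81(3), 1989.

\end{thebibliography}

\end{document}
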